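# LEAST-NORM LINEAR PROGRAMMING SOLUTION FROM POLYNOMIALLY MANY GRADIENT EVALUATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For any system of $m$ linear inequalities in $n$ unknowns with real coefficients, the sum of squared violations can be minimized exactly from $O(m^2n^2(m+n)^2)$ evaluations of that sum and its gradient. The method never sees the coefficients, and the bound involves no condition number or encoding length. Consequently $O(k^6)$ gradient evaluations suffice to minimize Mangasarian's parameter-free function, whose minimizers give the least-norm solution of a linear program with $k$ variables and constraints in all. Arithmetic is assumed exact. Only the number of evaluations is polynomial: the work between them is not. Given exact line searches that also return an adjacent quadratic piece, a similar bound holds for differentiable convex piecewise quadratic functions that are bounded below and have a short rational parametrization. Without such line searches no bound exists, even for four pieces in one variable.

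AMS (MOS) Subject Classifications: 90C05, 90C20, 90C25, 90C60

Key Words: Linear programming, Unconstrained minimization, Finite termination, Oracle complexity

## SIGNIFICANCE AND EXPLANATION

The lowest point of a quadratic bowl can be located exactly by measuring the slope at a few places. A linear program can also be turned into a smooth bowl, but one assembled from a vast number of quadratic patches. Some patches may be too thin to be found with any prescribed number of measurements. We show that the lowest point can nevertheless be located exactly, with a number of measurements polynomial in the size of the program. The result concerns how much information is needed. Deciding where to measure is expensive.

## 1. Introduction

A convex quadratic function of $n$ variables that has a minimum can be minimized exactly from $n+1$ gradient evaluations, whatever its coefficients [8]. Mangasarian [11] reduced linear programming to the unconstrained minimization of a differentiable convex piecewise quadratic function. He applied a gradient method to it and asked for faster and, if possible, finite methods. We shall see that this function retains the finite termination property of quadratics, with a polynomial in place of $n+1$.

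Consider the linear program

$$\text{maximize } c^Tv \quad\text{subject to}\quad Av\le b,\ v\ge 0, \tag{1}$$

and let $k$ be the number of rows plus the number of columns of the real matrix $A$. The optimal primal-dual pairs $z$ and their slacks $w$ are the solutions of

$$w=Mz+q\ge0,\quad z\ge 0,\quad q^Tz=0,\qquad M=\begin{pmatrix}0&A^T\\-A&0\end{pmatrix},\quad q=\begin{pmatrix}-c\\ b\end{pmatrix}. \tag{2}$$

Write $\|\cdot\|$ for the 2-norm and $(\cdot)_+$ for the componentwise positive part. Define on $R^{k+1}$

$$f(r,\alpha):=q^Tr+\tfrac12\|(M^Tr-\alpha q)_+\|^2+\tfrac12\|(-r)_+\|^2. \tag{3}$$

By [11, Theorem 1], (1) is solvable if and only if $f$ attains its minimum. Any minimizer $(\bar r,\bar\alpha)$ then gives the least-norm solution of (2):

$$\bar z=(M^T\bar r-\bar\alpha q)_+,\qquad \bar w=(-\bar r)_+. \tag{4}$$

We shall work with the sum of squared violations of an arbitrary system $Bx\le p$,

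$$h(x):=\tfrac12\|(Bx-p)_+\|^2, \tag{5}$$

where $B$ is a real $m\times n$ matrix. A method is told the dimensions. Its only other source of information is an *evaluation*, which returns the function value and gradient at a point of its choice. All arithmetic is exact.

Our main result (Theorem 1) is that $O(m^2n^2(m+n)^2)$ evaluations suffice to find an exact minimizer of (5), for all $B$ and $p$. It follows (Corollary 1) that $O(k^6)$ evaluations of $\nabla f$ decide whether (1) is solvable and, if it is, minimize (3). These bounds count evaluations only. The arithmetic between evaluations is finite but not polynomial.

Theorem 2 extends the result to differentiable convex piecewise quadratic functions that are bounded below and whose pieces depend rationally on unknown parameters. It requires exact line searches that also return an adjacent piece. Theorem 3 gives the limits. The function (5) cannot in general be identified from finitely many evaluations, so Theorem 1 cannot be proved by first recovering it. Also, the number of evaluations cannot be bounded for general convex piecewise quadratics, or for the quadratic penalty function of a linear program with a fixed penalty parameter.

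Finite Newton and conjugate gradient methods for functions of this kind are known [6,9,12]. They use the matrix explicitly, and their termination proofs give no polynomial bound. Cutting plane methods need only evaluations, but their bounds depend on the accuracy [13], the encoding length [5] or a condition number [3]. The recent strongly polynomial algorithms for linear programming, due to OpenAI and improved in [10], read the entries of the matrix. We know of no earlier bound on the number of evaluations for (5) that is polynomial in the dimensions alone.

The proof rests on two observations. First, a cycle of $n$ line minimizations along conjugate directions ends at a point determined by the pieces it meets, regardless of where it starts. Second, one can list every end point that past cycles could explain, and find a point at least as good as the whole list with few evaluations. A cycle started there must reveal something new, and this can happen only $mn$ times. Conjugate directions come from [8], and cuts through centerpoints from [1,15]. Our line search is related to the one-dimensional Newton method of [2]. A precedent for bounding queries over the reals while leaving arithmetic unrestricted is [4].

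## 2. The least-norm solution from a polynomial number of gradient evaluations

Let $B_i$ be the $i$th row of $B$ and put $\ell_i(x):=B_ix-p_i$. For $S\subset\{1,\dots,m\}$ and $d\in R^n$ define the affine function

$$\lambda_{S,d}(x):=\sum_{i\in S}(B_id)\,\ell_i(x). \tag{6}$$

It equals $d^T\nabla h(x)$ wherever $S$ is the set of violated inequalities. We first show that an exact line search needs only gradients.

**Lemma 1.** Let $d^T\nabla h(u)\neq0$. With $O(m^3)$ evaluations of $\nabla h$ and polynomially many arithmetic operations, one can find a minimizer $y$ of $h$ on the line $\{u+td\mid t\in R\}$ and an affine function $\lambda$ such that:

(i) $\lambda(y)=0$, and $\lambda$ is not constant on the line;

(ii) $\lambda=\lambda_{S,d}$ for some set $S$, which is not itself found.

**Proof.** Put $\gamma(t):=\nabla h(u+td)$ and $g(t):=d^T\gamma(t)$. The function $g$ is continuous and nondecreasing. The zeros of the nonconstant functions $t\mapsto\ell_i(u+td)$ divide $R$ into at most $m+1$ open intervals, which we call *cells*.

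On a cell $C$ the set $S=\{i\mid\ell_i(u+td)>0\}$ is constant. On the closure of $C$,

$$\gamma(t)=\sum_{i\in S}B_i^T\ell_i(u+td),\qquad g(t)=\lambda_{S,d}(u+td).$$

The slope of $\gamma$ on $C$ is the gradient of $\lambda_{S,d}$. Hence the affine formula for $\gamma$ on $C$ determines $\lambda_{S,d}$. The slope of $g$ on $C$ is $s(C):=\sum_{i\in S}(B_id)^2$, and it has two properties.

(a) If $s(C)=0$, then $g=0$ on $C$. This follows from (6).

(b) Between a point of a cell $C'$ and a point of a cell $C''$, the slope of $g$ is at most $s(C')+s(C'')$. Indeed, an affine function that is positive somewhere in an interval is positive at one of its ends.

*Probing an interval.* Given an open interval $I$, evaluate $\gamma$ at $(m+1)^2+1$ distinct points of $I$. Some closed cell contains $m+2$ of them. So, by trying all pairs of points, we can find an affine function of $t$ that agrees with $\gamma$ at $m+2$ of the points. Two of these $m+2$ points lie in a common closed cell. The function found is therefore the formula for $\gamma$ on a cell that meets $I$.

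*A step from $t_j$.* Start with $t_0=0$. Suppose $g(t_j)<0$; the case $g(t_j)>0$ is the mirror image. Probe $(t_j-1,t_j)$ and $(t_j+1,t_j+2)$, and let $\Lambda$ be the sum of the two slopes of $g$ obtained. By (a), $\Lambda>0$. By (b), $g$ is negative on

$$(t_j,\ t_j+\min\{1,-g(t_j)/\Lambda\}).$$

Probe this interval. We obtain the formula for $\gamma$ on a cell $C_j$ containing a point to the right of $t_j$ at which $g<0$. By (a), $s_j:=s(C_j)>0$. Let $t_{j+1}$ be the zero of the affine formula for $g$ on $C_j$. If $g(t_{j+1})=0$, return $y=u+t_{j+1}d$ and the function $\lambda_{S,d}$ of $C_j$. These satisfy (i) and (ii). Otherwise take another step.

*Termination.* Call $j$ *left* if $g(t_j)<0$ and *right* if $g(t_j)>0$. Suppose step $j$ does not terminate, so that $t_{j+1}$ is outside the closure of $C_j$. If $j$ is left, then $g<0$ on that closure, and the right end $e_j$ of $C_j$ satisfies $t_j<e_j<t_{j+1}$. If $j$ is right, then $g>0$ on that closure, and the left end $e_j$ satisfies $t_{j+1}<e_j<t_j$.

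We claim that, as long as the search continues,

$$t_j\ge e_i\ \text{ for all left } i<j,\qquad t_j\le e_i\ \text{ for all right } i<j. \tag{7}$$

Assume (7) up to index $j$, and suppose by symmetry that $j$ is left. The first half of (7) for $j+1$ follows from $t_j<e_j<t_{j+1}$.

For the second half, let $i$ be the last right index before $j$, if there is one. By (7), $e_i$ is the smallest of the ends belonging to right indices, so it suffices to show $t_{j+1}\le e_i$. The indices $i+1,\dots,j$ are left, so $t_{i+1}\le t_j<e_j$. Also $e_j<e_i$, since $g(e_j)<0<g(e_i)$. Hence

$$\begin{aligned}
s_j(t_{j+1}-e_j)&=-g(e_j)\\
&\le (s_i+s_j)(e_i-e_j)-g(e_i) &&\text{(by (b))}\\
&=(s_i+s_j)(e_i-e_j)-s_i(e_i-t_{i+1})\\
&\le s_j(e_i-e_j) &&\text{(since } t_{i+1}<e_j).
\end{aligned}$$

This proves (7).

If $j$ is left, $C_j$ contains a point beyond $t_j$ at which $g<0$. By (7) it differs from all earlier left cells, and by the sign of $g$ it differs from all earlier right cells. The right case is symmetric. Thus no cell is used twice, and there are at most $m+1$ steps, each with $O(m^2)$ evaluations. □

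The next two lemmas apply to any convex function $\varphi$ on $R^n$ with a Lipschitz continuous gradient. Suppose that a *line step* is available. This is a procedure which, whenever $d^T\nabla\varphi(u)\ne0$, returns a minimizer $y$ of $\varphi$ on the line $\{u+td\}$ and an affine function $\lambda$ with property (i) of Lemma 1.

For an affine subspace $V$ of positive dimension, let $d(V)$ be the first nonzero column of the orthogonal projector onto the linear subspace parallel to $V$. A *cycle* from $y^0$ sets $V_0:=R^n$ and does the following for $j=1,\dots,n$.

1. Put $d^j:=d(V_{j-1})$. Let $u^j$ be the point of the line $\{y^{j-1}+td^j\}$ that is orthogonal to $d^j$.
2. If $(d^j)^T\nabla\varphi(u^j)=0$, put $y^j:=u^j$ and $\lambda^j(x):=(d^j)^Tx$, and call the step *trivial*. Otherwise obtain $y^j$ and $\lambda^j$ by a line step from $u^j$ along $d^j$.
3. Put $V_j:=\{x\in V_{j-1}\mid\lambda^j(x)=0\}$.

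**Lemma 2.** A cycle ends with $V_n=\{y^n\}$. If $\nabla\varphi(y^0)\neq0$, then $\varphi(y^n)<\varphi(y^0)$.

**Proof.** By induction $y^j\in V_j$. The function $\lambda^j$ is not constant along $d^j$, so $\dim V_j=n-j$ and $d^j$ is not parallel to $V_j$. All later directions are parallel to $V_j$. Hence $V_n=\{y^n\}$ and $d^1,\dots,d^n$ are linearly independent.

Let $L>0$ be a Lipschitz constant of $\nabla\varphi$. Since $(d^j)^T\nabla\varphi(y^j)=0$ and $y^{j-1}-y^j$ is a multiple of $d^j$, the standard inequality for smooth convex functions [14, Theorem 2.1.5] gives

$$\varphi(y^{j-1})\ge\varphi(y^j)+\frac1{2L}\|\nabla\varphi(y^{j-1})-\nabla\varphi(y^j)\|^2 .$$

If $\varphi(y^n)=\varphi(y^0)$, all the gradients $\nabla\varphi(y^j)$ coincide. Their common value is orthogonal to every $d^j$, and is therefore zero. □

**Lemma 3.** Let $W\subset R^n$ be finite and nonempty. With at most $1+(n+1)\ln|W|$ evaluations one can find a point $y$, among those evaluated, such that $\varphi(y)\le\varphi(x)$ for all $x\in W$.

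**Proof.** Consider the subsets of $W$ with more than $\frac n{n+1}|W|$ elements. Any $n+1$ of them have a common element. By Helly's theorem, all their convex hulls have a common point $y$, which can be found by solving a finite system of linear inequalities.

Evaluate at $y$ and put

$$W':=\{x\in W\mid\nabla\varphi(y)^T(x-y)<0\}.$$

The convex hull of $W'$ does not contain $y$, so $|W'|\le\frac n{n+1}|W|$. By convexity, $\varphi(x)\ge\varphi(y)$ for all $x\in W\setminus W'$. Repeat with $W'$ until no points remain, and return the evaluated point of least value. □

We can now prove the main result.

**Theorem 1.** There is a deterministic method which, given $m$, $n$ and evaluations of the function (5), finds an exact minimizer after $O(m^2n^2(m+n)^2)$ evaluations, for every real $B$ and $p$. It uses only exact rational operations and comparisons. Their number is bounded by a function of $m$ and $n$, which is not a polynomial.

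**Proof.** Let $\chi_S\in\{0,1\}^m$ be the indicator vector of $S$. For an $m\times n$ matrix $E$ with rows $E_i$, define the affine function

$$T(E):=\sum_{i=1}^m(B_iE_i^T)\,\ell_i .$$

The map $T$ is unknown to the method, but it is linear, and

$$T(\chi_Sd^T)=\lambda_{S,d}. \tag{8}$$

The method runs cycles with the line step of Lemma 1. It keeps a *record* of the pairs $(d,\lambda)$ from all nontrivial steps so far. Each recorded pair has a true set $S$ with $\lambda=\lambda_{S,d}$. Let $\mathcal E$ be the span of the corresponding matrices $\chi_Sd^T$. These sets and $\mathcal E$ are used only in the analysis.

*The list $W$.* A *guess* consists of at most $mn$ recorded pairs $(d,\lambda)$, with a subset $S$ of $\{1,\dots,m\}$ assigned to each, such that the matrices $\chi_Sd^T$ are linearly independent. The empty guess is allowed. A guess defines a linear map $T'$ on the span of these matrices by $T'(\chi_Sd^T):=\lambda$.

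Given a guess and labels $\sigma_1,\dots,\sigma_n$, each either a subset of $\{1,\dots,m\}$ or the symbol $*$, simulate a cycle as follows. Start with $V_0=R^n$. At step $j$ put $d=d(V_{j-1})$ and

$$\lambda^j(x):=d^Tx\ \text{ if }\sigma_j=*,\qquad \lambda^j:=T'(\chi_{\sigma_j}d^T)\ \text{ otherwise}.$$

Abandon the simulation if $\lambda^j$ is undefined or is constant along $d$. Otherwise put $V_j:=\{x\in V_{j-1}\mid\lambda^j(x)=0\}$.

A completed simulation ends with a single point $V_n$. Let $W$ be the set of these points, over all guesses and labels. It is computed without evaluations. It is nonempty because the labels $*,\dots,*$ always give a completed simulation. If the record has $K$ pairs, then

$$|W|\le(1+K2^m)^{mn}(1+2^m)^n. \tag{9}$$

*The method.* Start with an empty record and repeat the following round.

1. Form $W$, and use Lemma 3 to find $y$ with $h(y)\le\min_{x\in W}h(x)$.
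2. If $\nabla h(y)=0$, stop. Otherwise run a cycle from $y$ and add its nontrivial steps to the record.

*Every cycle enlarges $\mathcal E$.* Suppose that all the true matrices $\chi_Sd^T$ of a new cycle lie in the space $\mathcal E$ of the preceding record. One of the guesses consists of recorded pairs, with their true sets, whose matrices form a basis of $\mathcal E$. By (8), its map $T'$ is the restriction of $T$ to $\mathcal E$.

Take as labels the true sets of the new cycle, with $*$ for its trivial steps. By induction on $j$, the simulation produces the same $d^j$, $\lambda^j$ and $V_j$ as the actual cycle. Hence the actual end point $y^n$ belongs to $W$. But by Lemma 2,

$$h(y^n)<h(y)\le\min_{x\in W}h(x),$$

which is a contradiction.

*The count.* Since $\dim\mathcal E\le mn$, at most $mn$ cycles are run. The method therefore stops in at most $mn+1$ rounds, at a point where $\nabla h=0$.

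Throughout, $K\le mn^2$, so (9) gives $\ln|W|=O(mn(m+\ln n))$. A round needs $O(n\ln|W|+1)$ evaluations for Lemma 3 and $O(nm^3)$ for its cycle. The total is

$$O\big(m^2n^3(m+\ln n)+m^4n^2\big),$$

which is within the stated bound. All the operations described are rational operations and comparisons, and their number is bounded in terms of $m$ and $n$. □

Function values are used only to select the best point in Lemma 3. One may instead combine the evaluated points one at a time, by minimizing along the line joining the current point to the next one. Thus gradients alone suffice, at the cost of a factor $O(m^3)$.

Theorem 1 also covers the sum of (5) and any convex quadratic that is bounded below. Up to a constant, such a quadratic is a sum of at most $n$ squares of affine functions, and $t^2=t_+^2+(-t)_+^2$.

For the function (3), values come free with the gradients.

**Corollary 1.** For all real $A$, $b$ and $c$, a deterministic method using exact arithmetic, the number $k$ and $O(k^6)$ evaluations of $\nabla f$ decides whether (1) is solvable. If it is, the method finds an exact minimizer of (3), and (4) then gives the least-norm solution.

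**Proof.** Write $\xi=(r,\alpha)$ and $f_0(\xi):=f(\xi)-q^Tr$. The evaluation $\nabla f(0)=(q,0)$ reveals $q$. If $q=0$, then $\xi=0$ is a minimizer, so assume $q\ne0$.

The function $f_0$ is positively homogeneous of degree two. Each evaluation of $\nabla f$ therefore gives both $\nabla f_0(\xi)$ and $f_0(\xi)=\frac12\xi^T\nabla f_0(\xi)$. In affine coordinates on the hyperplane $q^Tr=-1$, the function $f_0$ has the form (5) with $m=2k$ and $n=k$. Theorem 1 finds a minimizer $\hat\xi$ on this hyperplane, with value $\eta\ge0$.

If $q^Tr\ge0$, then $f(\xi)\ge0$. If $q^Tr=-\tau<0$, then

$$f(\xi)\ge-\tau+\tau^2\eta,$$

with equality at $\xi=\tau\hat\xi$. So if $\eta=0$, then $f$ is unbounded below and (1) is not solvable. If $\eta>0$, then $\hat\xi/(2\eta)$ minimizes $f$. □

Omitting the list $W$ gives a finite method with inexpensive iterations but a much weaker bound.

**Corollary 2.** From any starting point, repeated cycles reach a minimizer of (5) within $(1+2^m)^n$ cycles. Each cycle needs $O(nm^3)$ gradient evaluations and polynomially many exact arithmetic operations.

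**Proof.** For fixed $B$ and $p$, the end point of a cycle is determined by its $n$ true labels. By Lemma 2, no end point is repeated before a minimizer is reached. □

## 3. Other piecewise quadratic functions, with exact line searches

The proof of Theorem 1 used the form of (5) in two places: for the line search, and for the linearity of $T$. If line searches are supplied, linearity can be replaced by rational dependence on unknown parameters.

Let $\Sigma$ be a finite set. For $\sigma\in\Sigma$ and $\nu=1,\dots,n(n+1)$, let $P_{\sigma\nu}$ and $Q_\sigma$ be given real polynomials in $N\ge1$ variables, of degree at most $D\ge1$. When $Q_\sigma(\theta)\ne0$, let $G_{\sigma,\theta}$ be the affine map from $R^n$ to $R^n$ with coefficients $P_{\sigma\nu}(\theta)/Q_\sigma(\theta)$.

We say that these polynomials *describe* a differentiable convex function $\varphi$ if, for some $\theta\in R^N$, the space $R^n$ is a finite union of polyhedra on each of which $\nabla\varphi$ equals one of the maps $G_{\sigma,\theta}$. The method knows neither $\theta$ nor the polyhedra.

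An *exact line search* takes $u$ and $d$ with $d^T\nabla\varphi(u)\ne0$. It returns the minimizer $y$ on the line $\{u+td\}$ that is nearest to $u$. It also returns the coefficients of a map $G_{\sigma,\theta}$ that equals $\nabla\varphi$ on a subsegment of $[u,y]$ of positive length ending at $y$. It does not reveal $\sigma$. This is the kind of information used by finite Newton methods.

**Theorem 2.** Let the given polynomials describe a differentiable convex function $\varphi$ that is bounded below. A deterministic method finds an exact minimizer of $\varphi$ with at most $nN$ exact line searches and

$$O\big(nN(N+n)\ln(2|\Sigma|DNn)\big)$$

evaluations. No bound is asserted on its other computations.

**Proof.** The gradient of $\varphi$ is continuous and piecewise affine, hence Lipschitz continuous. On each line $\varphi$ is piecewise quadratic and bounded below, so it attains its minimum there.

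If an exact line search returns $y$ and $G$, then $\lambda(x):=d^TG(x)$ vanishes at $y$ and is nonzero just before $y$ on the line. This provides a line step. We run the rounds of Theorem 1 with a different record and list. The record now consists of all scalar coefficients of all maps returned so far.

We use Bézout's inequality [7] in the following form. Let $Z\subset\mathbb C^N$ be an irreducible variety, and let a polynomial of degree at most $D$ not vanish identically on $Z$. Then the irreducible components of its zero set in $Z$ have dimension $\dim Z-1$, and their degrees sum to at most $D\deg Z$.

*The list.* Form a tree of irreducible varieties with root $\mathbb C^N$. The children of a node $Z$ are the irreducible components of the sets

$$Z\cap\{P_{\sigma\nu}-\rho Q_\sigma=0\},$$

for all $\sigma$, $\nu$ and recorded numbers $\rho$ such that $P_{\sigma\nu}-\rho Q_\sigma$ does not vanish identically on $Z$. If $K$ numbers are recorded, there are at most $J:=|\Sigma|n(n+1)K$ such polynomials. The tree has depth at most $N$, and the degrees of the nodes at depth $j$ sum to at most $(JD)^j$. So it has at most $(1+JD)^N$ nodes.

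Say that $Z$ *determines* $\sigma$ if $Q_\sigma$ does not vanish identically on $Z$ and there are real numbers $\rho_\nu$ with $P_{\sigma\nu}=\rho_\nu Q_\sigma$ on $Z$ for all $\nu$. These numbers are then unique. Let $G_{\sigma,Z}$ be the affine map with these coefficients.

For each node $Z$, simulate a cycle with each sequence of $n$ labels, where a label is either $*$ or an index determined by $Z$. For a label $\sigma$, use $\lambda^j=d^TG_{\sigma,Z}$. Let $W$ be the set of end points of completed simulations. Then

$$|W|\le(1+JD)^N(1+|\Sigma|)^n. \tag{10}$$

*Progress.* Let $Z$ be a node of least dimension that contains the true parameter $\theta$. If $Z$ determines $\sigma$ and $Q_\sigma(\theta)\ne0$, then $G_{\sigma,Z}=G_{\sigma,\theta}$.

As in Theorem 1, the end point of the next cycle is not in $W$. Hence the cycle uses a map $G_{\sigma,\theta}$ whose index is not determined by $Z$. Since $Q_\sigma(\theta)\neq0$, there is a $\nu$ such that, with

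$$\rho=P_{\sigma\nu}(\theta)/Q_\sigma(\theta),$$

the polynomial $P_{\sigma\nu}-\rho Q_\sigma$ does not vanish identically on $Z$. This polynomial vanishes at $\theta$, and $\rho$ enters the record. In the next round, therefore, $Z$ has a child that contains $\theta$.

The least dimension of a node containing $\theta$ thus falls with every cycle. At most $N$ cycles are run, and $K\le Nn^2(n+1)$. Lemma 3 and (10) give the stated bounds. □

The number of pieces enters Theorem 2 only through its logarithm, as the following example illustrates.

**Corollary 3.** Let $X_1,\dots,X_l$ be nonempty polyhedra in $R^n$, defined by known numbers of inequalities, $m\ge 1$ in all, with unknown real coefficients. Let $a\in R^n$ be unknown, and suppose that

$$\varphi(x)=a^Tx+\tfrac12\sum_{j=1}^l\operatorname{dist}(x,X_j)^2$$

is bounded below. Then $O(m^2n^3(m+\ln n))$ evaluations and $O(mn^2)$ exact line searches suffice to minimize $\varphi$ exactly.

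**Proof.** The multipliers for the projection of $x$ on $X_j$ can be supported on a subsystem $Cx\le e$ with linearly independent rows. The gradient of $\frac12\operatorname{dist}(x,X_j)^2$ is then $C^T(CC^T)^{-1}(Cx-e)$, or zero if the subsystem is empty. For a fixed subsystem, the optimality conditions hold on a polyhedral set of points $x$.

Let $\Sigma$ consist of the subsets of the $m$ inequalities, and let $Q_\sigma$ be the product of the corresponding determinants $\det CC^T$. By Cramer's rule, Theorem 2 applies with $|\Sigma|=2^m$, $N=m(n+1)+n$ and $D=2m+1$. □

## 4. Limits to finite termination

The main obstacles to finite termination are already present in one variable.

**Theorem 3.** The following hold for $n=1$ and deterministic methods that use evaluations only.

(i) For $m=7$, some function (5) is not determined by any finite set of evaluations.

(ii) A method that minimizes every function (5) needs at least $\lfloor m/7\rfloor$ evaluations in the worst case.

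(iii) No fixed number of evaluations suffices to minimize all the functions $-x+\frac12(x-\beta)_+^2$, $\beta\in R$.

(iv) No fixed number of evaluations suffices to minimize all differentiable convex functions with four quadratic pieces and a minimizer in $(0,1)$.

**Proof.** (i) The spline

$$\omega(t):=t_+^2-3(t-1)_+^2+3(t-2)_+^2-(t-3)_+^2$$

vanishes outside $(0,3)$, has $\omega'(1)=2$, and satisfies

$$t_+^2+3(1-t)_+^2+3(t-2)_+^2+(3-t)_+^2=\omega(t)+4(t-\tfrac32)^2+3.$$

Let $|\tau|\le1$ and $0<\varepsilon\le\frac12$. Substitute $t=\frac32+(x-\tau)/\varepsilon$ and multiply by $\varepsilon^2$. Then add $4(x+\tau)^2$, which takes two rows, and the nonnegative constant $9-8\tau^2-3\varepsilon^2$, which takes one. This shows that

$$\psi_{\tau,\varepsilon}(x):=8x^2+9+\varepsilon^2\omega\Big(\frac32+\frac{x-\tau}{\varepsilon}\Big)$$

has the form (5) with $m=7$. So does $8x^2+9$. The two functions differ only where $|x-\tau|<\frac32\varepsilon$, and this interval can be placed to avoid any finite set.

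(ii) Let $l=\lfloor m/7\rfloor\ge1$, and suppose that a method always uses fewer than $l$ evaluations. Regard its output as one more query. We answer according to a function that is initially the sum of $l$ copies of $8x^2+9$, and we modify it only inside $(-1,1)$.

Suppose the derivative of the current function vanishes at a query $x$. Then $x\in(-1,1)$. Also $x$ is not an earlier query, since by induction the derivative is nonzero at those. Before answering, replace an unmodified copy by $\psi_{x+\varepsilon/2,\,\varepsilon}$. Choose $\varepsilon$ so small that $[x-\varepsilon,x+2\varepsilon]$ lies in $(-1,1)$ and contains no earlier query. Earlier answers remain valid, and the derivative at $x$ becomes $2\varepsilon$.

There are at most $l$ queries, so an unmodified copy is always available. The final function has the form (5), and the output does not minimize it.

(iii) Answer according to the function $-x$, up to the allowed number of evaluations. Take $\beta$ larger than all queries and any output. The answers are then correct, and the minimizer $\beta+1$ has not been found.

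(iv) For $0<\varepsilon<1$ put $\delta:=\varepsilon^2/(2+\varepsilon)$. Define $\varphi_\varepsilon$ by $\varphi_\varepsilon(0)=0$ and

$$\varphi_\varepsilon'(x)=\begin{cases}-1,&x\le0,\\ -1+(2+\varepsilon)x/\delta,&0\le x\le\delta,\\ 1+\varepsilon,&\delta\le x\le\varepsilon,\\ 1+x,&x\ge\varepsilon.\end{cases}$$

This derivative is continuous and nondecreasing, and its only zero lies in $(0,\varepsilon)$. Its integral over $[0,\varepsilon]$ is $\varepsilon+\varepsilon^2/2$. Hence $\varphi_\varepsilon(x)=-x$ for $x\le0$, and $\varphi_\varepsilon(x)=x+x^2/2$ for $x\ge\varepsilon$.

Answer nonpositive queries by the first formula and positive queries by the second. Then take $\varepsilon$ smaller than every positive query and any positive output. The answers are correct for $\varphi_\varepsilon$, and its minimizer has not been found. □

The function in (iii) is the quadratic penalty function of the program "maximize $x$ subject to $x\le\beta$". The formulation (3) escapes this obstacle because its nonlinear part is homogeneous when $\alpha$ is treated as a variable. That is the property used in Corollary 1.

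The family in (iv) depends rationally on one parameter, so the line searches cannot be omitted from Theorem 2. It hides a steep piece of the derivative between two gentle ones, which property (b) in the proof of Lemma 1 rules out for (5).

## 5. Computational implications

Theorem 1 shows that neither degeneracy nor ill conditioning can force more than polynomially many evaluations of (5). It does not give a polynomial-time algorithm. Forming $W$ requires exponentially many simulations, and Lemma 3 must then be applied to the resulting list. The probes of Lemma 1 also rely on exact tests of equality. The cycles of Corollary 2 avoid the list, but we have only an exponential bound on their number.

Two questions remain open. The first is the optimal number of evaluations, which lies between $\lfloor m/7\rfloor$ and the bound of Theorem 1. The second is whether the evaluations and the arithmetic can both be polynomial in $m$ and $n$. By Corollary 1, such a method would be a strongly polynomial algorithm, in the real-number model, that minimizes (3) from its gradient alone.
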